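# Tight FPT Approximations for k-Median with Two-Sided Size Bounds and Arbitrarily Many Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the size-constrained k-median with outliers problem, up to ℓ points may be discarded, and every center has its own lower and upper bound on the size of its cluster. Known approximation-preserving reductions remove the outliers in time exponential in ℓ. They also leave the size bounds in place, although no constant-factor fixed-parameter tractable (FPT) algorithm was known for non-uniform two-sided bounds. We give deterministic algorithms that are FPT in k alone, allow any ℓ, and violate no constraint. If each upper bound exceeds the lower bound by an arbitrarily small fixed factor, or if the bounds are uniform, the ratio is 1+2/e+ε. This is optimal under the gap-exponential time hypothesis (Gap-ETH), even without outliers or size bounds. For arbitrary bounds the ratio is 3+ε, and it is 1+ε in Euclidean, ℓ₁, doubling and minor-free metrics. More generally, under Gap-ETH, outliers and bounds of the first kind do not change the best FPT ratio of k-median in any family of metric spaces. The results extend to k-means.

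## Introduction

The *k-median* (k-MED) problem asks for k centers that minimize the total distance from the input points to their centers. Two further requirements are common in applications. Noise should be discarded rather than clustered, and clusters should be neither too small nor too large. Together they give the following problem.

**Definition 1 (SC-k-MEDOUT)** *An instance consists of a metric d on a set $\mathcal X=\mathcal P\cup\mathcal F$ of n points, integers k and ℓ, and non-negative integers $\mu_1(c)\le\mu_2(c)$ for each $c\in\mathcal F$. A solution opens a set $\mathcal C\subseteq\mathcal F$ of at most k centers and assigns all but at most ℓ points of $\mathcal P$ to $\mathcal C$, so that each $c\in\mathcal C$ receives between $\mu_1(c)$ and $\mu_2(c)$ points. The goal is to minimize the total distance from the assigned points to their centers.*

For k-MED, the best ratio achievable in time $f(k)n^{O(1)}$ is 1+2/e, up to ε and under Gap-ETH (Cohen-Addad et al. 2019). A recent preprint attains it in polynomial time (OpenAI 2026). With outliers, a (6.994+ε)-approximation is known in polynomial time (Gupta, Moseley, and Zhou 2021). With only upper bounds or only lower bounds, FPT (3+ε)-approximations are known (Cohen-Addad and Li 2019; Goyal, Jaiswal, and Kumar 2020).

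A sequence of papers reduces outlier-aware instances to outlier-free ones in the same metric space, at a loss of 1+ε (Agrawal et al. 2023; Jaiswal and Kumar 2023; Dabas, Gupta, and Inamdar 2025). The smallest overhead, $(k/\ell+1/\varepsilon)^{O(\ell)}$, is due to Zhang et al. (2026). It is exponential in n as soon as a fixed fraction of the data is noise. Zhang et al. ask whether the parameter ℓ and the use of randomness can be avoided. They also point out that for non-uniform two-sided bounds there is no outlier-free algorithm for their reduction to call.

| Size bounds | Approx. | Parameters | Ref. |
|---|---|---|---|
| None | 6.994+ε | None | Gupta, Moseley, and Zhou (2021) |
| None | 1+2/e+ε | k, ℓ | Agrawal et al. (2023); Zhang et al. (2026) |
| One-sided | 3+ε | k, ℓ | Jaiswal and Kumar (2023); Zhang et al. (2026) |
| None, one-sided, or flexible two-sided | 1+2/e+ε | k | This work |
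| Arbitrary two-sided | 3+ε | k | This work |

Table 1: Algorithms for k-median with outliers in general metrics.

### Our Results

For β∈(0,1], call the size bounds *β-flexible* if either $\mu_2(c)\ge(1+\beta)\mu_1(c)$ for all c, or all centers have the same pair of bounds. The unconstrained, capacitated, lower-bounded and balanced problems are all 1-flexible, since a missing upper bound can be set to 2n. The metric enters our guarantee through a multiplicative form of the fat-shattering dimension (Kearns and Schapire 1994).

**Definition 2** *Let σ>1. A set $\mathcal Y$ in a metric space is σ-shattered if there is an r>0 such that every $\mathcal Y'\subseteq\mathcal Y$ has a witness x in the space, with $d(x,y)\le r$ for $y\in\mathcal Y'$ and $d(x,y)>\sigma r$ for $y\in\mathcal Y\setminus\mathcal Y'$. The σ-dimension of a space, or of a family of spaces, is the supremum of the sizes of its σ-shattered sets.*

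**Theorem 1** *Let σ∈(1,3] and ε∈(0,1). For feasible instances of SC-k-MEDOUT with σ-dimension at most D and any value of ℓ, there are deterministic algorithms with*

*(i) ratio $1+(\sigma-1)/e+\varepsilon$ and running time $f(k,\varepsilon,D,\beta)n^{O(1)}$, if the bounds are β-flexible;*

*(ii) ratio $\sigma+\varepsilon$ and running time $f(k,\varepsilon,D)n^{O(1)}$, for arbitrary bounds.*

The exponent of n is an absolute constant. Every metric has 3-dimension at most 1, so the theorem always applies.

**Corollary 1** *For any ℓ, SC-k-MEDOUT has deterministic approximation algorithms, FPT in k, with ratio 1+2/e+ε for β-flexible bounds and 3+ε for arbitrary bounds. For arbitrary bounds, the ratio is 1+ε in Euclidean and ℓ₁ spaces of any dimension, in metrics of bounded doubling dimension, and in graphs excluding a fixed minor.*

The reductions above are valuable because they transfer an outlier-free guarantee in any kind of metric space. Theorem 1 yields such a transfer without the parameter ℓ, and it starts from the *unconstrained* problem.

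To state it, let $\mathcal M$ be a family of metric spaces. Inputs are distance matrices, and distances in $\mathcal M$ may be irrational. We therefore say that an algorithm is *for* $\mathcal M$ if it works on every input within a factor 1+ξ of a rescaled subspace of a member of $\mathcal M$. Here ξ>0 is a constant of the algorithm's choice.

**Theorem 2** *Assume randomized Gap-ETH, and let $\mathcal M$ be any family of metric spaces. If k-MED has an FPT ρ-approximation for $\mathcal M$, then for all ε,β∈(0,1), SC-k-MEDOUT with β-flexible bounds has an FPT (ρ+ε)-approximation for $\mathcal M$. If k-MED has an FPT (1+ε)-approximation for $\mathcal M$ for every ε>0, then so does SC-k-MEDOUT with arbitrary bounds. The only parameter is k.*

Theorem 2 is not an oracle reduction. We prove it by showing that no FPT algorithm for k-MED beats Theorem 1(i) on any family.

### Comparison with Earlier Work

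The earlier reductions list candidate outlier sets. In particular, Zhang et al. (2026) find anchor points near the outliers and guess how many outliers each anchor captures. We instead collect anchor points among the *inliers*, one distance scale at a time, and guess counts only approximately. At each scale, a greedy procedure either finds a good solution or runs into many optimal inliers, which then become anchor points. A dynamic program over the scales keeps all constraints exact.

Several ingredients have precedents:

- Growing a small region that captures the overlap with an optimal solution follows the coverage algorithm of Badanidiyuru, Kleinberg, and Lee (2012).
- Maximizing the savings over a baseline is due to Cohen-Addad et al. (2019). We do so by continuous greedy (Calinescu et al. 2011).
- Guessing a marginal gain and taking the best-weight element that attains it comes from submodular maximization under a knapsack constraint (Ene and Nguyen 2019).
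- Our hierarchy uses telescoping ball growth, as in Ramsey partitions (Mendel and Naor 2007). Our coloring is a form of random separation (Cai, Chan, and Chan 2006).

Approximation schemes for broad classes of metrics were obtained through the scatter dimension by Abbasi et al. (2023), and under constraints by Bhore, Gadekar, and Inamdar (2025).

## Preliminaries

We write $B(x,r)$ for a closed ball in $\mathcal X$ and $[i]$ for $\{1,\dots,i\}$. We assume n≥16 and $\ell<|\mathcal P|$, and put $\alpha=1+(\sigma-1)/e$. The letter f denotes a computable function of the parameters in Theorem 1, possibly different at each occurrence. A quantity is *small* if it is at most $\exp(f\cdot(\log\log n)^2)$. A product of f small quantities is small, and a small quantity is at most $f\cdot n$.

To *guess* a value is to branch over its candidates. The analysis follows the branch in which all guesses are correct. To guess $z\in[0,Z]$ *from below within* ξZ is to guess a non-negative value in $[z-\xi Z,z]$, which is an integer when z is a count. This takes O(1/ξ) branches. Guessing from above is symmetric.

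A family of partial functions from $\mathcal Z$ to {0,1} *shatters* a subset of $\mathcal Z$ if every binary pattern on the subset is the restriction of a member. We repeat the proof of the next lemma because we need its running time.

**Lemma 1 (Alon et al. (2021))** *Let $\mathcal G$ be a family of partial functions on a set $\mathcal Z$ of size z that shatters no set of more than b elements. Its members can be extended to total functions so that at most $(z+1)^{b\log_2(z+1)}$ distinct extensions occur. This takes $(z+2)^{O(b+1)}|\mathcal G|^{O(1)}$ time.*

**Proof** Let sh count the sets shattered by a family, and let $\mathcal G_{y,a}$ consist of the members with value a at y. Then $\mathrm{sh}(\mathcal G_{y,0})+\mathrm{sh}(\mathcal G_{y,1})\le\mathrm{sh}(\mathcal G)$. Indeed, a set shattered by either subfamily avoids y, and if both shatter it, then $\mathcal G$ also shatters its union with y.

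To extend a member g, scan $\mathcal Z$ in a fixed order. At y, let a maximize $\mathrm{sh}(\mathcal G_{y,a})$, with ties going to 0. If g(y)=1−a, output 1−a and replace $\mathcal G$ by $\mathcal G_{y,1-a}$. Otherwise output a. Each replacement keeps g and at least halves sh, which starts at no more than $(z+1)^b$. The positions of the at most $b\log_2(z+1)$ replacements determine the output. □

The following two results are used only for Theorem 2. The first is the Ramsey theorem for ordered relational structures, applied once to each of four kinds of pairs.

**Lemma 2 (Nešetřil and Rödl (1977))** *For every finite bipartite graph G and every number of colors, there is a finite bipartite graph G′ with the following property. Every coloring of the vertex pairs of G′ admits a side-preserving induced copy of G in which the color of a pair depends only on its kind: an edge, a non-edge across the sides, two left vertices, or two right vertices.*

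**Lemma 3 (Cohen-Addad et al. (2019); Manurangsi (2020))** *Assume randomized Gap-ETH and fix θ>1−1/e. Given a set system in which k sets cover the universe, no algorithm that is FPT in k can find k sets covering a θ fraction of it.*

## The Algorithm for Selection via Anchor Points

This section solves the problem that arises at a single scale. A *selection instance* consists of a multiset $\mathcal Q$ of at most n points, h≤k sets $\Omega_1,\dots,\Omega_h$ of $n^{O(1)}$ *options*, an integer M≥0 and a number Δ>0. Each option o has a weight w(o) and a location in $\mathcal X$. Its distance d(o,p) to every $p\in\mathcal Q$ is at most Δ. Copies of a point count as distinct elements.

A *selection* consists of options $o_i\in\Omega_i$ and disjoint sets $\mathcal Q_i\subseteq\mathcal Q$. Its cost is $\sum_i\sum_{p\in\mathcal Q_i}d(o_i,p)$. Fix δ∈(0,1) and an unknown *reference* selection $(o_i^*,\mathcal Q_i^*)_{i\in[h]}$ of cost $c^*$, with $\sum_i|\mathcal Q_i^*|\le M$. A selection is *full* if
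$$|\mathcal Q_i^*|-\delta M\le|\mathcal Q_i|\le|\mathcal Q_i^*|\quad\text{for all }i.$$
Because of the outliers, $|\mathcal Q|$ may be far larger than M.

Put $H=\lceil7k/\delta\rceil$ and η=1/H. A *profile* on $\mathcal A\subseteq\mathcal Q$ is a function $u:\mathcal A\to\{0,\eta\Delta,2\eta\Delta,\dots,\Delta\}$. An option o *fits* u if
$$d(o,p)\le u(p)\le\sigma d(o,p)+2\eta\Delta\tag{1}$$
for all but at most $\eta^3|\mathcal A|$ points $p\in\mathcal A$, which we call its *exceptions*.

**Lemma 4** *For any $\mathcal A\subseteq\mathcal Q$, one can compute in time $f\cdot n^{O(1)}$ a small number of profiles such that every option fits one of them.*

**Proof** We identify options with their at most n locations. Let ζ=η³/3, and define
$$\mathcal E(o,o')=\{p\in\mathcal A:d(o,p)>\sigma d(o',p)+\eta\Delta\}.$$
The greedy algorithm finds a set $\mathcal A'$ of $O(\zeta^{-2}\log n)$ points that hits every $\mathcal E(o,o')$ of size greater than $\zeta^2|\mathcal A|$.

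Give each o a partial function on $\mathcal A'\times\{\eta\Delta,2\eta\Delta,\dots,\Delta\}$. Its value at (p,τ) is 0 if σd(o,p)≤τ, and 1 if d(o,p)>τ. A shattered set has at most D elements for each τ, by Definition 2 with r=τ/σ. Lemma 1 with b=HD therefore splits the options into a small number of classes with equal extensions.

Let o and o′ be in one class, and let $p\in\mathcal A'$. Let τ be the least positive multiple of ηΔ that is at least σd(o′,p). Either τ>Δ, or the common extension is 0 at (p,τ). In both cases d(o,p)≤τ≤σd(o′,p)+ηΔ. Thus $\mathcal A'$ misses $\mathcal E(o,o')$, and
$$|\mathcal E(o,o')|\le\zeta^2|\mathcal A|.\tag{2}$$

Now let $\mathcal G$ be a non-empty subset of a class. Let u(p) be the least multiple of ηΔ such that at most $\zeta|\mathcal G|$ members o have d(o,p)>u(p). By Markov's inequality, at least half of the members violate the first inequality of (1) at no more than $2\zeta|\mathcal A|$ points. If $o'\in\mathcal G$ violates the second inequality at p, then the minimality of u(p) gives $p\in\mathcal E(o,o')$ for more than $\zeta|\mathcal G|$ members o. By (2), there are at most $\zeta|\mathcal A|$ such points p.

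Hence at least half of $\mathcal G$ fits u. Removing these members and repeating covers each class with at most $1+\log_2n$ profiles. □

Algorithm 1 works in phases and maintains a set $\mathcal A$ of *anchor points*. In a phase, it guesses a profile $u_i$ for each i. It partitions $\mathcal A$ into at most $K=(H+1)^k$ *types* according to the vector $(u_1(p),\dots,u_h(p))$, and guesses a count $s_{i,\mathcal Y}$ for each i and each type $\mathcal Y$.

An *i-bid* is a pair $(o,\mathcal R)$, where $o\in\Omega_i$ fits $u_i$, and $\mathcal R\subseteq\mathcal A$ has exactly $s_{i,\mathcal Y}$ points of each type $\mathcal Y$. Its *saving* at p is $\max\{0,u_i(p)-d(o,p)\}$ if $p\in\mathcal R$, and 0 otherwise. For a collection $\mathcal B$ of bids, let $\psi(\mathcal B)$ be the sum over $p\in\mathcal A$ of the largest saving at p. This function is monotone and submodular, with ψ(∅)=0.

The current *gain* of a bid is its expected marginal value for ψ, when each bid chosen so far in the phase is present independently with probability η. The *reference i-bid* is a fixed i-bid $(o_i^*,\mathcal R_i^*)$ with $\mathcal R_i^*\subseteq\mathcal Q_i^*$. It exists when the guesses are correct.

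**Algorithm 1: Selection via anchor points**

Start with $\mathcal A=\emptyset$ and run H phases, each consisting of the following steps.

1. For each i, guess a profile $u_i$ from Lemma 4 that $o_i^*$ fits.
2. For each i, guess
   - $s_{i,\mathcal Y}$, the value $|\mathcal Q_i^*\cap\mathcal Y|$ from below within ηM/K, for each type $\mathcal Y$;
   - $s_i$, the value $\max\{0,|\mathcal Q_i^*\setminus\mathcal A|-\lfloor\eta M\rfloor\}$ from below within ηM;
   - $b_i$, the value $\sum_{p\in\mathcal Q_i^*\setminus\mathcal A}d(o_i^*,p)$ from above within ηMΔ.
3. Set $\mathcal W=\emptyset$. In each of H rounds, do the following for i=1,…,h.
   - Guess θ, the current gain of the reference i-bid, from below within ηMΔ.
   - Call $(o,\mathcal R,\mathcal R')$ *eligible* if $(o,\mathcal R)$ is an i-bid of gain at least θ, and $\mathcal R'$ consists of $s_i$ points of $\mathcal Q\setminus(\mathcal A\cup\mathcal W)$ with total distance at most $b_i$ from o.
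   - If no triple is eligible, go to step 5. Otherwise choose one that maximizes w(o), and add its $\mathcal R'$ to $\mathcal W$.
4. For every way of taking one chosen triple $(o_i,\mathcal R_i,\mathcal R_i')$ per index i, output the following selection. Put each $p\in\bigcup_i\mathcal R_i$ into $\mathcal Q_i$, where i has the largest saving at p among the indices with $p\in\mathcal R_i$. Add unused anchor points until each $\mathcal Q_i$ has $s_{i,\mathcal Y}$ points of each type $\mathcal Y$. Finally add $\mathcal R_i'$ to $\mathcal Q_i$.
5. Set $\mathcal A\leftarrow\mathcal A\cup\mathcal W$.

**Lemma 5** *Algorithm 1 runs in time $f\cdot n^{O(1)}$. One of its outputs is a full selection of cost at most $\alpha c^*+\delta M\Delta$ in which $w(o_i)\ge w(o_i^*)$ for every i.*

**Proof** There are at most f guesses, each with a small number of candidates. For a fixed option, the gain is a sum over the points of $\mathcal R$, and each term is an expectation over at most $2^{kH}$ outcomes. The best $\mathcal R$ and $\mathcal R'$ are thus found by sorting. This gives the running time.

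Call a phase *good* if its final $\mathcal W$ contains at most ηM points of $\bigcup_i\mathcal Q_i^*$. Every other phase adds more than ηM new points of this union to $\mathcal A$, so one of the H phases is good. Each phase adds at most HM anchor points. Hence $|\mathcal A|\le H^2M$, and a fitting option has at most ηM exceptions.

Consider a good phase. At all times $\mathcal Q_i^*\setminus(\mathcal A\cup\mathcal W)$ has at least $s_i$ points, so the reference i-bid extends to an eligible triple. Step 3 therefore completes, and every option chosen for i has weight at least $w(o_i^*)$.

Let $\psi^*\le M\Delta$ be the value of the h reference bids together. Let $\Psi_t$ be the expected value of ψ after round t, with each chosen bid present with probability η. Choosing a bid raises this expectation by η times its gain. By submodularity, gains never increase, and at the end of round t the gains of the reference bids sum to at least $\psi^*-\Psi_t$. Thus
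$$\Psi_t-\Psi_{t-1}\ge\eta(\psi^*-k\eta M\Delta-\Psi_t).$$
Since $\Psi_0=0$ and $(1+\eta)^{-H}\le1/e+\eta$, we obtain
$$\Psi_H\ge(1-1/e)\psi^*-(k+1)\eta M\Delta.\tag{3}$$

Fix i and the bids present for the other indices. By submodularity, including each of the H chosen i-bids with probability 1/H adds no more expected value than including exactly one of them uniformly at random. Making this replacement for each i in turn shows that some combination in step 4 has value at least $\Psi_H$. We analyze its output.

Step 4 finds enough unused points because $\sum_is_{i,\mathcal Y}\le|\mathcal Y|$. The sets $\mathcal R_i'$ are disjoint from each other and from $\mathcal A$. Moreover, $|\mathcal Q_i|=s_i+\sum_{\mathcal Y}s_{i,\mathcal Y}$ lies between $|\mathcal Q_i^*|-3\eta M$ and $|\mathcal Q_i^*|$. So the output is a full selection.

Let
$$c_{\mathcal A}=\sum_i\sum_{p\in\mathcal R_i^*}d(o_i^*,p),\qquad Z=\sum_i\sum_{p\in\mathcal R_i^*}u_i(p).$$
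The sets $\mathcal R_i^*$ are disjoint, so $\psi^*\ge Z-c_{\mathcal A}$. By (1), $Z\le\sigma c_{\mathcal A}+(k+2)\eta M\Delta$. Profiles are constant on types, so Z also equals $\sum_i\sum_{p\in\mathcal Q_i\cap\mathcal A}u_i(p)$.

Apart from at most kηM exceptions, each $p\in\mathcal Q_i\cap\mathcal A$ costs at most $u_i(p)$ minus the largest saving at p. An exception costs at most Δ more. By (3), the anchor points cost at most
$$\begin{aligned}Z-\Psi_H+k\eta M\Delta&\le Z/e+(1-1/e)c_{\mathcal A}+(2k+1)\eta M\Delta\\&\le\alpha c_{\mathcal A}+(3k+3)\eta M\Delta.\end{aligned}$$
The other points cost at most $\sum_ib_i\le c^*-c_{\mathcal A}+k\eta M\Delta$. The lemma follows from (4k+3)η≤δ. □

When $\mathcal Q$ is not much larger than M, we can preserve the total weight exactly, at a larger ratio.

**Lemma 6** *Suppose that $|\mathcal Q|\le2M$ and all weights are integers in [0,2n]. In time $f\cdot n^{O(1)}$ one can list selections, one of which is full, costs at most $\sigma c^*+\delta M\Delta$, and satisfies $\sum_iw(o_i)=\sum_iw(o_i^*)$.*

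**Proof** Apply Lemma 4 with $\mathcal A=\mathcal Q$. Guess the total reference weight, a profile $u_i$ that $o_i^*$ fits, and each $|\mathcal Q_i^*|$ from below within δM. A subset-sum dynamic program finds options $o_i$ that fit $u_i$ and have the guessed total weight. A minimum-cost flow then finds the cheapest disjoint sets of the guessed sizes.

Subsets of the $\mathcal Q_i^*$ are feasible for this flow. By (1), $d(o_i,p)\le\sigma d(o_i^*,p)+2\eta\Delta$ for all but at most 2ηM points p. The cost is therefore at most $\sigma c^*+(2k+2)\eta M\Delta$. □

## The Algorithm for the SC-k-MEDOUT Problem

Fix an optimal solution with center set $\mathcal C^*$ and cost opt. An *optimal pair* is an assigned point together with its center. Let ϵ=ε/40. Let ρ=α in part (i) of Theorem 1 and ρ=σ in part (ii), so that ρ≤3.

Suppose that we are given Γ>0 with Γ≥opt. Replace d by min{d,5Γ}. This does not change the cost of the fixed solution or increase the σ-dimension.

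A *hierarchy* is a sequence of nested partitions of $\mathcal X$ into *cells*, at levels 0,…,J, whose only cell at level 0 is $\mathcal X$. Cells at level j have diameter at most $\Delta_j$, where $\Delta_j=\Lambda\Delta_{j+1}$. We take
$$q=\lceil8k/\epsilon\rceil,\qquad\Lambda=(9k)^q,\qquad J=1+\lceil q^{-1}\log_2(5n/\epsilon)\rceil.$$

**Lemma 7** *In time $f\cdot n^{O(1)}$ one can list hierarchies with $\Delta_J\le\epsilon\Gamma/n$, one of which satisfies*
$$\sum_{j=1}^J\Delta_j\,\mathrm{sep}_j\le\epsilon\cdot\mathrm{opt},\tag{4}$$
*where $\mathrm{sep}_j$ is the number of optimal pairs whose ends lie in different cells of level j.*

**Proof** We first construct a partition for one radius r. Scan the points by non-increasing |B(·,r)|, and keep each point that is farther than 2r from all points kept so far. Label each kept point with the least positive integer not used by an earlier kept point within distance 6kr.

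Every point c has a kept point y within distance 2r such that |B(y,r)|≥|B(c,r)|. Consider y and the earlier kept points within distance 6kr of it. Their balls of radius r are disjoint, lie in B(c,9kr), and each have at least |B(c,r)| points. The label of y is therefore at most
$$|B(c,9kr)|/|B(c,r)|.\tag{5}$$

Given k labels, take the kept points that carry them, and join two of these if their distance is at most 6r. Every component has at most k points, since a connected set of k+1 points would contain two equal labels within distance 6kr. The 3r-neighborhoods of the components are disjoint and have diameter at most 6kr. We complete them to a partition with singletons. If the label of y is among the given labels, then B(c,r) lies in a single part.

Now let $r_i=5\Gamma(9k)^{-i}$. For an offset a∈[q], level j uses the radius $r_{a+(j-1)q}$, and $\Delta_j$ is 6k times this radius. Then $\Delta_0\ge5\Gamma$ and $\Delta_J\le\epsilon\Gamma/n$. Level j is the common refinement of the partitions built for levels 1,…,j.

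We list the hierarchies for all offsets and all sequences of kJ labels with product at most n. For each offset, the number of such sequences is at most
$$n^2\Big(\sum_{z\ge1}z^{-2}\Big)^{kJ}\le n^22^{kJ}\le4^k\cdot5n^3/\epsilon.$$

Let $G_a$ be the product of (5) over all $c\in\mathcal C^*$ and the radii of levels 1,…,J under offset a. Since $9kr_i=r_{i-1}$, the product $\prod_aG_a$ telescopes to at most $n^k$. So fewer than k offsets have $G_a>n$.

For any other offset, some listed sequence keeps B(c,r) in one part for every $c\in\mathcal C^*$ at every level. In that hierarchy, an optimal pair is separated at level j only if its length exceeds the radius of that level. Charge the pair $\Delta_j$ for each level j≥1 whose radius is below its length. Summed over all offsets, its charge is at most $6k\cdot\frac98<7k$ times its length. So fewer than 7k/ϵ offsets have total charge above ϵ·opt. As q≥k+7k/ϵ, some offset avoids both failures. □

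We run a dynamic program on each listed hierarchy and analyze one that satisfies (4). For a cell S, let $n_S=|\mathcal P\cap S|$.

A *partial solution* o of S opens some centers in S, gives each open center c between $\mu_1(c)$ and $\mu_2(c)$ *seats*, and places some points of $\mathcal P\cap S$ in distinct seats. Its cost is the total distance from the placed points to their centers. Let m(o), v(o) and t(o)=m(o)+v(o) be its numbers of placed points, vacant seats and seats. Let L(o) and U(o) be the sums of $\mu_1$ and $\mu_2$ over its centers.

A *request* is a tuple (κ,m,g,v) with κ∈[k] and m,g,v∈{0,…,n}. A partial solution *meets* it if it opens κ centers, places at least m points, leaves at least g points of $\mathcal P\cap S$ unplaced, and has exactly v vacant seats. Its number of seats then lies in
$$I=[m+v,\;n_S-g+v].$$
For each cell and request, the table stores at most one partial solution that meets the request.

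At level J, we store such a solution whenever one exists. It suffices to find κ centers whose interval [L,U] intersects I. A knapsack dynamic program does this by maximizing U for each number of centers and each L≤2n. The stored solution costs at most $n_S\Delta_J$.

Call a cell S *relevant* if it contains a center of $\mathcal C^*$. Its *true request* has $\kappa=|\mathcal C^*\cap S|$. The entries m, g and v count the optimal pairs with both ends in S, with only the assigned point in S, and with only the center in S, respectively.

Consider a relevant cell S at level j<J, with true request (κ,m,g,v) and relevant children $S_1,\dots,S_h$. We use the following notation.

- $o_i^*$ is the table entry for the true request $(\kappa_i,m_i,g_i,v_i)$ of $S_i$.
- $\mathcal P_i$ is the set of points of $S\setminus S_i$ whose optimal center is in $S_i$.
- cross(S) is the optimal assignment cost of $\bigcup_i\mathcal P_i$.
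- $M=M_S=\sum_i|\mathcal P_i|+g+v$ is the number of optimal pairs that touch S and are separated at level j+1.
- $t^*=\sum_it(o_i^*)$, $s=(n_S-g+v)-t^*$, and N=s+M.

Note that $g_i,v_i\le M$ and $\sum_iv_i=\sum_i|\mathcal P_i|+v$.

**Claim 1** *We have $t^*\in I$, and the solutions $o_i^*$ together leave at most N points of $\mathcal P\cap S$ unplaced. Each $m(o_i^*)$ lies in one of at most k+1 intervals of length N that can be computed from N.*

**Proof** First,
$$t^*-v=\sum_im(o_i^*)+\sum_i|\mathcal P_i|\ge\sum_im_i+\sum_i|\mathcal P_i|=m.$$
The number of unplaced points is
$$n_S-\sum_im(o_i^*)=s+\sum_i|\mathcal P_i|+g\le N.$$
Exactly $\sum_i|\mathcal P_i|+g$ points of S have their optimal center outside their own child. Each child has at least as many unplaced points as points of this kind. Hence s≥0 and $t^*\in I$.

A child T with $n_T>N$ must be relevant, so there are at most k such children. Each $m(o_i^*)$ lies in [0,N], or in $[n_T-N,n_T]$ for one of them. □

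Put δ=1/(9kΛ), and fix a point $x_T$ in every cell T. Algorithm 2 is run for every cell above level J and every request, from the bottom up. Its guesses are described for a true request. Branches that fail, or whose result does not meet the request, are discarded.

**Algorithm 2: Computing the entry of a cell S for a request (κ,m,g,v)**

1. Guess h, M, s and each $\kappa_i$. For each i, guess
   - $\hat g_i$, the value $g_i$ from below within δM;
   - an interval of length δM containing $v(o_i^*)$, and one of length δN containing $m(o_i^*)$;
   - the cost of $o_i^*$, which lies in [0,4Γ], from above within ϵΓ/(kJ);
   - in part (i), the value $\lfloor2\log_{1+\beta}L(o_i^*)\rfloor$, with log 0=−∞.
2. Guess a function from a universal hash family that maps the children of S to $[\lceil k^2/\delta\rceil]$, and guess its h distinct values on $S_1,\dots,S_h$. Give color i to each child that has the value of $S_i$. Leave the other children uncolored.
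3. Let $\Omega_i$ consist of the entries of the children T of color i that have $\kappa_i$ centers, leave at least $\hat g_i$ points unplaced, cost at most the guessed bound, and agree with the remaining guesses for $o_i^*$. Locate these options at $x_T$. Let $\mathcal Q$ contain $n_T$ copies of $x_T$ for each uncolored child T, and $\min\{n_T,\hat g_i\}$ copies for each child T of color i.
4. With $\Delta=\Delta_j$, list selections using Lemma 5 for each of the weights w=t, w=U and w=−L. If $|\mathcal Q|\le2M$, also use Lemma 6 with w=t.
5. For each selection, unite the partial solutions $o_i$. Replace the selected copies of each $x_T$ by distinct unplaced points of T. Place the points of $\mathcal Q_i$ in the vacant seats of $o_i$ until points or seats run out.
6. Let t, L and U be the totals of the union. Add or delete seats, within the size bounds, to reach the value $\hat t\in I\cap[L,U]$ nearest to t. Then place or remove arbitrary points of $\mathcal P\cap S$ until exactly v seats are vacant.
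7. Store the cheapest result.

Universal families of polynomial size exist (Carter and Wegman 1979). The hash function, M and s thus have polynomially many candidates. By Claim 1, all other guesses have a small number of candidates. So Algorithm 2 takes $f\cdot n^{O(1)}$ time.

**Lemma 8** *Suppose that all $o_i^*$ exist and cost at most 4Γ. Then the entry for the true request of S exists and costs at most*
$$\sum_i\mathrm{cost}(o_i^*)+\rho\cdot\mathrm{cross}(S)+9\Delta_{j+1}M_S+\frac{h\epsilon\Gamma}{kJ}.$$

**Proof** We construct a reference selection, show that step 6 succeeds, and then bound the cost.

*The reference selection.* A random hash function has a collision among $S_1,\dots,S_h$ with probability less than 1/2. In expectation, at most δM points of $\bigcup_i\mathcal P_i$ lie in other children that collide with some $S_i$. So some function separates the $S_i$ and has at most 2δM such points. Follow the branch for this function. Then $o_i^*\in\Omega_i$, and $|\mathcal Q|\le N$ by Claim 1.

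At most $g_i$ points of the sets $\mathcal P_1,\dots,\mathcal P_h$ lie in $S_i$, while $\mathcal Q$ has $\hat g_i\ge g_i-\delta M$ copies of $x_{S_i}$. After dropping at most (h+2)δM≤3kδM points, we can therefore map these sets injectively to copies from their own children. Let $\mathcal Q_i^*$ be the image of $\mathcal P_i$. This gives a reference selection with
$$\sum_i|\mathcal Q_i^*|\ge\sum_i|\mathcal P_i|-3k\delta M,\qquad c^*\le\mathrm{cross}(S)+2\Delta_{j+1}M.\tag{6}$$

Step 5 is always possible. The options lie in children of different colors, and an option of color i leaves at least $\hat g_i$ points unplaced.

*The number of seats.* By step 1, every choice of options satisfies
$$|t-t^*|\le k\delta(N+M)\le3k\delta\max\{s,M\}.\tag{7}$$
We claim that step 4 lists a full selection of cost at most $\rho c^*+\delta M\Delta_j$ for which $\hat t$ exists and $|\hat t-t|\le3k\delta M$. Note that t∈[L,U] always holds. There are three cases.

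(a) Suppose that s≥M. Lemma 5 with w=t gives $t\ge t^*$, and (7) gives $t\le t^*+s$. So t∈I and $\hat t=t$.

(b) Suppose that s<M, in part (ii). Then $|\mathcal Q|\le2M$. Lemma 6 gives $t=t^*\in I$, and again $\hat t=t$.

(c) Suppose that s<M, in part (i). By (7), it suffices to show that $L\le t^*\le U$. Let $L^*$ and $U^*$ be the totals of the $o_i^*$, so that $L^*\le t^*\le U^*$. For uniform bounds, every choice of options has $L=L^*$ and $U=U^*$. Otherwise U≥(1+β)L, and step 1 ensures that L is within a factor $\sqrt{1+\beta}$ of $L^*$. If $t^*\le\sqrt{1+\beta}\,L^*$, then Lemma 5 with w=−L gives
$$L\le L^*\le t^*\le(1+\beta)L\le U.$$
If $t^*>\sqrt{1+\beta}\,L^*$, then Lemma 5 with w=U gives $L\le t^*\le U^*\le U$.

This proves the claim. Since $m\le\hat t-v\le n_S-g$, step 6 can be completed, and its result meets the request.

*The cost.* By (6) and fullness, the number of vacant seats after step 5 is at most
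$$\sum_i(v_i-|\mathcal Q_i^*|+2\delta M)\le v+5k\delta M.$$
Step 6 adds at most 3kδM seats. It therefore places at most 8kδM points, each at cost at most $\Delta_j$. Step 5 places at most M points, and each costs at most $2\Delta_{j+1}$ more than it does in the selection. Together, the newly placed points cost at most
$$\rho\big(\mathrm{cross}(S)+2\Delta_{j+1}M\big)+2\Delta_{j+1}M+(8k+1)\delta M\Delta_j.$$
Since ρ≤3 and $9k\delta\Delta_j=\Delta_{j+1}$, this is at most $\rho\cdot\mathrm{cross}(S)+9\Delta_{j+1}M$. Finally, each $o_i$ costs at most ϵΓ/(kJ) more than $o_i^*$. □

**Proof (of Theorem 1)** We sum the increments in Lemma 8 over the relevant cells. Each optimal pair contributes to cross(S) for at most one cell S. At level j, the values $M_S$ sum to at most $2\,\mathrm{sep}_{j+1}$, and the values h sum to at most k. The entries for the true requests at level J cost at most $n\Delta_J\le\epsilon\Gamma$ in total. By (4), all these terms add up to at most
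$$\rho\cdot\mathrm{opt}+18\epsilon\cdot\mathrm{opt}+2\epsilon\Gamma\le\rho\cdot\mathrm{opt}+20\epsilon\Gamma\le4\Gamma.$$
All terms are non-negative. By induction from the bottom, the hypothesis of Lemma 8 therefore holds at every relevant cell, and the entry for the true request of the root costs at most ρ·opt+20ϵΓ.

That request has $m\ge|\mathcal P|-\ell$ and g=v=0. Every root entry of this form is a feasible solution. One of cost at most 4Γ uses no truncated distance, so it has the same cost in the original metric.

We try every positive value $\Gamma=2^id(p,c)$ with $p\in\mathcal P$, $c\in\mathcal F$ and $0\le i\le\lceil\log_2n\rceil$. If opt>0, one of these lies in [opt,2opt] and yields cost at most (ρ+ε)opt. We also try a positive Γ below one fifth of every positive distance, which yields cost 0 if opt=0. We return the cheapest feasible solution found. The number of hierarchies and the size of each table are at most $f\cdot n^{O(1)}$, and no step is randomized. □

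## Extensions to Metric Families and k-Means

For a family $\mathcal M$, let $\gamma(\mathcal M)$ be the infimum of the values σ>1 for which its σ-dimension is finite.

**Proof (of Corollary 1)** Any two points y,y′ of a set shattered with radius r are within distance 2r. The witness of {y} is then within 3r of y′. So every metric has 3-dimension at most 1, and Theorem 1 with σ=3 gives the first two ratios. It remains to show that γ=1 for the listed families.

In Euclidean space, let $\mathcal Y$ be σ-shattered with r=1 and have positive even size. Put the origin at the witness of $\mathcal Y$. Pair up the points and give the two points of each pair opposite random signs $s_y$. Some outcome has $\|\sum_ys_yy\|^2\le2|\mathcal Y|$. Let x and x′ be the witnesses of the positive and negative halves. Both have norm at most 2, so
$$(\sigma^2-1)|\mathcal Y|<\sum_ys_y\big(\|x'-y\|^2-\|x-y\|^2\big)=2\Big\langle x-x',\sum_ys_yy\Big\rangle\le8\sqrt{2|\mathcal Y|}.$$
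Thus $|\mathcal Y|<128/(\sigma^2-1)^2$. The square root of an ℓ₁ metric is Euclidean, which settles ℓ₁ as well.

The points of a σ-shattered set have pairwise distances in ((σ−1)r,2r]. This bounds their number in a doubling metric. Finally, the balls of a graph excluding a fixed minor have bounded VC dimension (Chepoi, Estellon, and Vaxès 2007). Edge lengths are handled by rational approximation and subdivision. □

Every value γ∈[1,3] occurs. Consider the metrics that embed in Euclidean space with distortion at most γ. The Euclidean bound shows that their σ-dimension is finite for σ>γ. It is infinite for σ<γ, because the family contains every bipartite pattern with distance 1 on edges, γ on non-edges, and min{2,γ} within each side.

**Proof (of Theorem 2)** Write $\gamma=\gamma(\mathcal M)$. If σ>γ and ξ is small enough, then the inputs within a factor 1+ξ of $\mathcal M$ have bounded σ-dimension. Theorem 1 thus gives algorithms for $\mathcal M$ with ratio 1+(γ−1)/e+ε for flexible bounds and γ+ε for arbitrary bounds. It suffices to show that every FPT ρ-approximation of k-MED for $\mathcal M$ has ρ≥1+(γ−1)/e. This is trivial if γ=1, so let 1<σ<γ.

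Every finite bipartite graph G′ can be mapped into a rescaled member of $\mathcal M$ so that edges have length at most 1, non-edges across the sides have length more than σ, and all distances are at most 3. To see this, identify the left vertices and one extra vertex $y_0$ with a set that is σ-shattered with radius 1. Map each right vertex to the witness of its neighborhood together with $y_0$.

Let $G_i$ be a bipartite graph that contains every bipartite graph on at most i vertices as an induced subgraph. Take G′ from Lemma 2 for $G_i$ and 3i+1 colors. Map G′ as above, and color each pair by ⌊id⌋, where d is its distance. We obtain a copy of $G_i$ in which each distance is within 1/i of a value that depends only on the kind of the pair. These four values lie in [0,3], so they converge along a subsequence to $(a,b,a_L,a_R)$, with a≤1 and b≥σ.

For any bipartite graph G, let $d_G$ assign these four values to edges, non-edges, left pairs and right pairs. Then $d_G$ is a limit of rescaled subspaces of members of $\mathcal M$, and so it satisfies the triangle inequality. Taking G to be a path on four vertices gives b≤3a and $a_L,a_R\ge b-a$. Hence all four values are positive.

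Replace each value z by a rational number in [z+ζ,z+2ζ], for a small constant ζ>0. This preserves the triangle inequality. If ζ is small enough, the resulting metric is a valid input for the given algorithm, for every G. Let a′ and b′ be the new values of a and b.

We now follow Guha and Khuller (1999). Given a set system as in Lemma 3, let G be its incidence graph, with the elements as $\mathcal P$ and the sets as $\mathcal F$. The optimum costs $a'|\mathcal P|$, and a solution covering a θ fraction costs $(\theta a'+(1-\theta)b')|\mathcal P|$. The algorithm therefore achieves
$$1-\theta\le\frac{\rho-1}{b'/a'-1}.$$
By Lemma 3, the right side is at least 1/e. Letting ζ→0 and σ→γ completes the proof. □

**The k-means objective.** With squared distances, Theorem 1 holds with σ² in place of σ in both ratios. The proof changes in three places.

1. Lemmas 4–6 do not use the triangle inequality, so they apply to d² with σ² and Δ².
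2. Truncate d at $\sqrt{11\Gamma}$ and start the radii of Lemma 7 there. Take $q=\lceil38k^2/\epsilon^2\rceil$, and replace 5n by 11n in J. The same proof gives $\Delta_J^2\le\epsilon\Gamma/n$ and $\sum_j\Delta_j^2\,\mathrm{sep}_j\le\epsilon^2\mathrm{opt}$.
3. In Lemma 8, pass to and from the points $x_T$ using $(d+2\Delta_{j+1})^2\le(1+\epsilon)d^2+8\Delta_{j+1}^2/\epsilon$. The newly placed points then cost at most $(1+\epsilon)^2\rho\cdot\mathrm{cross}(S)+O(\Delta_{j+1}^2M/\epsilon)$.

The total is ρ·opt+O(ϵ)Γ with ρ≤9. For small ϵ this is at most 10Γ, which replaces 4Γ. The lower bound becomes 1+(γ²−1)/e, so Theorem 2 holds for k-means as well. In general metrics, the ratio for flexible bounds is the optimal 1+8/e+ε.

## Conclusions

We have given deterministic algorithms for k-median and k-means with non-uniform two-sided size bounds and any number of outliers, parameterized by k alone. For flexible bounds, they match the best FPT ratio of the unconstrained outlier-free problem in every family of metrics, assuming Gap-ETH.

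We have not determined the optimal ratio when the bounds are non-uniform and leave essentially no slack, unless γ=1. It lies between 1+(γ−1)/e and γ. The lower value is attained, up to ε, if each $\mu_2(c)$ may be raised to $\lceil(1+\beta)\mu_2(c)\rceil$. Our running time is doubly exponential in a polynomial of k/ε, so the earlier reductions remain faster when ℓ is small. We also assume that the candidate centers are listed explicitly. Reducing the dependence on k and allowing continuous centers are natural next steps.
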